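\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Otil}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title{Rounding the Gradients Polynomially Slows the Last Iterate of SGD\\ in the Smooth Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the $\Otil(1/T)$ last-iterate rate of \citet{sk}, for constant-stepsize SGD on smooth convex losses under interpolation, extends to gradients stored in floating point. We show that it fails at every fixed precision, and we determine the rate that replaces it. If each gradient is stochastically rounded to $b$ significant bits, then for every stepsize $0<\eta<2/\beta$ and all large $b$, the worst-case expected excess risk of the last iterate is
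\[
T^{-1+\gamma_b\pm O(1/b)},\qquad \gamma_b=\frac1b\log_2\frac{b}{\log b},
\]
up to factors polynomial in $b$. An unbiased relative error of $2^{-b}$ thus costs an exponent of order $(\log b)/b$, and $\Theta(\log T)$ bits are necessary and sufficient for the rate $\Otil(1/T)$. In contrast, the average iterate keeps its $O(1/T)$ rate, and on quadratic losses the last iterate loses an exponent of only $O(4^{-b})$. The hard instance accumulates the effect of rounding over a long period, releases it across many time scales, and repeats.
\end{abstract}

\section{Introduction}

We consider the problem
\[
\min_{x\in\R^d}F(x)\eqq\E_{z\sim\mathcal Z}[f(x;z)]
\]
in the \emph{smooth interpolation regime}, where the losses $f(\cdot;z)$ are convex, are $\beta$-smooth, and share a minimizer $x^\star$. Our subject is stochastic gradient descent (SGD) with rounded gradients,
\begin{equation}\label{eq:sgd}
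x_{t+1}=x_t-\eta\,Q_b\bigl(\nabla f(x_t;z_t)\bigr).
\end{equation}
Here the samples $z_t$ are i.i.d., and $Q_b$ rounds each coordinate, without bias, to a floating-point number with $b$ significant bits. Stochastic rounding is a standard tool in low-precision training \citep{gupta,croci} and in gradient compression \citep{qsgd,natural}.

With exact gradients and a constant stepsize, the average iterate converges at rate $O(1/T)$ \citep{srebro}. The last iterate was understood much later. The bounds of \citet{attia} and \citet{garrigos} lose a power of $T$, and the former gives $O(1/\sqrt T)$ for $\eta=1/\beta$. \citet{dd} obtained $O(1/T)$ for quadratic losses. \citet{sk} then proved the rate $O(\log^3T/T)$ for all smooth convex losses and all $\eta<2/\beta$. They couple SGD with a copy of itself from which some updates were deleted, and use the fact that the two runs never move apart.

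Rounding does move the two runs apart, but only slightly: it inflates the second moment of a step by a factor of at most $1+4^{-b}$. The analysis of the average iterate is hardly affected. For the last iterate one might expect to lose a factor such as $T^{O(4^{-b})}$, and for quadratic losses we confirm that nothing more is lost.

In this work, we show that for general losses the exponent lost is exponentially larger. It is $(1+o(1))(\log_2b)/b$, and we identify it up to an additive $O(1/b)$ (see \cref{tab:rates}). The formula has a simple reading. The coupling remains accurate over about $2b$ dyadic time scales, across which the multiscale argument of \citet{sk} lets the squared gradient norm grow by about $b^2$. There are $(\log_2T)/(2b)$ such ranges of scales, and we show that the growth can be realized in all of them, one after another.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
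\begin{tabular}{@{}llllc@{}}
\toprule
\textbf{Reference}&\textbf{Losses}&\textbf{Gradients}&\textbf{Iterate}&\textbf{Bound}\\
\midrule
\citet{attia}&convex, smooth&exact&last&$O(T^{-1/2})$\\
\citet{dd}&quadratic&exact&last&$O(1/T)$\\
\citet{sk}&convex, smooth&exact&last&$O(\log^3T/T)$\\
Standard (\cref{lem:average})&convex, smooth&$b$ bits&average&$O(1/T)$\\
\textbf{This work} (\cref{thm:quad})&quadratic&$b$ bits&last&$O(T^{-1+C4^{-b}})$\\
\textbf{This work} (\cref{thm:main})&convex, smooth&$b$ bits&last&$O(T^{-1+\gamma_b+C/b})$\\
\midrule
\textbf{This work} (\cref{thm:main})&convex, smooth&$b$ bits&last&$\Omega(T^{-1+\gamma_b-C/b})$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected excess risk under interpolation, for $\eta=\beta=\norm{x_1-x^\star}=1$ and a fixed large $b$. Here $\gamma_b=\frac1b\log_2\frac b{\log b}$, and $C$ is an absolute constant.}
\label{tab:rates}
\end{table}

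\subsection{Summary of contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In \cref{thm:main}(i), we prove that the last iterate is polynomially slower than $1/T$ for every fixed precision and every constant stepsize. The rounding is ordinary stochastic rounding, and the losses satisfy all the assumptions of \citet{sk}.
\item In \cref{thm:main}(ii), we prove a matching upper bound. It holds for every unbiased compressor with relative variance $4^{-b}$, so floating-point rounding is essentially the worst such compressor. The two bounds show that the rate $\Otil(1/T)$ holds if and only if $b=\Omega(\log T)$.
\item On the technical side, we show that rounding lets SGD follow any prescribed trajectory that satisfies the inequalities of smooth convexity up to a relative error of order $4^{-b}$ (\cref{lem:round}). We then construct such a trajectory whose gradients grow polynomially.
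\item In \cref{thm:quad}, we show that $O(\log\log T)$ bits suffice for the rate $O(1/T)$ on quadratic losses.
\end{enumerate}

\paragraph{Open problems.}
Our instances depend on $T$ and have very large dimension, and our constants are too large to make predictions for the formats in current use. It would be interesting to know how much dimension the slowdown requires, and whether it occurs for generalized linear models. We do not address the power of $\log T$ needed in exact arithmetic.

\subsection{Additional related work}

\paragraph{Last-iterate analysis.}
The closest work is that of \citet{sk}. Our upper bound uses their virtual iterates and dyadic comparison, together with the suffix averaging of \citet{sz}. We add a restart of the comparison at every scale, and a random starting point that is needed for the sharp leading constant. Logarithmic lower bounds are known for nonsmooth losses \citep{harvey,zg,ks}. One part of our instance, the path in \cref{sec:epoch}, borrows from such constructions the idea of late gradients that correlate with all earlier displacements. \citet{vaidyan} prove $\Otil(1/\sqrt T)$ last-iterate rates under relaxed variance assumptions.

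\paragraph{Stochastic rounding.}
\citet{swalp} show that rounding the \emph{weights} to a fixed grid leaves an error floor for the last iterate on a noisy quadratic. \citet{shin} analyze the stability of SGD on such grids, where rounding can destroy the nonexpansiveness used by \citet{hardt}. \citet{wang} derive scaling laws for the last and averaged iterates under stochastic rounding. In our setting the rounding error vanishes with the gradient, so there is no floor, and the question is the exponent of convergence. We know of no earlier lower bound on this exponent beyond the one for exact arithmetic.

\section{Setup and main result}

\paragraph{Problem setup.}
An \emph{instance} consists of a distribution over convex $\beta$-smooth losses on some $\R^d$, a point $x^\star$ that minimizes every loss, and an initialization $x_1\ne x^\star$. We write $\log$ for the natural logarithm, and $\wedge,\vee$ for minimum and maximum.

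Let $\mathbb F_b\eqq\{k2^e:k,e\in\mathbb Z,\ |k|<2^b\}$ and $\eps\eqq2^{-b}$. The map $Q_b$ sends each coordinate, independently, to one of its two neighbors in $\mathbb F_b$, with the probabilities that preserve its mean. It fixes the elements of $\mathbb F_b$. Each call uses fresh randomness, and all other arithmetic in \eqref{eq:sgd} is exact. The neighbors of $a$ are at most $2\eps|a|$ apart, so
\begin{equation}\label{eq:unbiased}
\E Q_b(v)=v,\qquad \E\norm{Q_b(v)-v}^2\le\eps^2\norm v^2.
\end{equation}
The lower bound uses two further properties:
\begin{equation}\label{eq:grid}
\tfrac12\le Q_b(a)/a\le2\quad\text{for }a\ne0,\qquad\quad |a-a'|\ge\eps|a|\quad\text{for distinct }a,a'\in\mathbb F_b.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $0<\eta<2/\beta$ and $\gamma_b\eqq\frac1b\log_2\frac b{\log b}$. There are constants $C$ and $b_0$, depending only on $\beta\eta$, such that the following hold for the iteration \eqref{eq:sgd}, for all $b\ge b_0$ and $T\ge1$.
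\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Some instance with finitely many losses satisfies
\[
\E[F(x_T)-F(x^\star)]\ge\frac{\norm{x_1-x^\star}^2}{\eta T}\cdot b^{-C}\,T^{\gamma_b-C/b}.
\]
\item Every instance satisfies
\[
\E[F(x_T)-F(x^\star)]\le\frac{\norm{x_1-x^\star}^2}{\eta T}\cdot Cb^3\,T^{\gamma_b+C/b},
\]
even if $Q_b$ is replaced by any randomized map that satisfies \eqref{eq:unbiased}.
\end{enumerate}
Moreover, $\gamma_b\ge2C/b$ for $b\ge b_0$. For $1\le b<b_0$, part (i) holds with $b_0$ in place of $b$ on the right-hand side.
\end{theorem}

The bounds are uniform in $b$ and $T$, so they also apply when the precision grows with the horizon.

\begin{corollary}\label{cor:bits}
Fix $0<\eta<2/\beta$ and $\norm{x_1-x^\star}=1$, and let $b=b(T)$. The worst-case expected excess risk of $x_T$ is $(\log T)^{O(1)}/T$ if and only if $b(T)=\Omega(\log T)$.
\end{corollary}

\begin{proof}
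If $b=\Omega(\log T)$, apply (ii) with $b\wedge\lceil\log T\rceil$ in place of $b$. Otherwise, $b'\eqq b\vee b_0$ is $o(\log T)$ along a subsequence. There the logarithm of the last factor in (i) is $\Omega(\log T\cdot\log b'/b')$. Its ratio to $\log\log T$ tends to infinity, both when $b'\ge\sqrt{\log T}$ and when $b'<\sqrt{\log T}$.
\end{proof}

\section{Proof of the lower bound}

In this section we prove \cref{thm:main}(i). Let $\theta\eqq\beta\eta\wedge1$. It suffices to construct $\theta$-smooth losses $f$ for the stepsize $1$. Indeed, the losses $\eta f(x/\eta;z)$ are then $\beta$-smooth, and with stepsize $\eta$ they produce the same gradients, while the iterates and the risk are multiplied by $\eta$.

\subsection{From approximate convexity to rounded SGD}

The samples will be uniform on $Z\eqq\{1,\dots,4T^2\}$. A \emph{word} is a sequence $w=(w_1,\dots,w_t)$ of distinct letters from $Z$, of length $|w|=t\le T$. We prescribe the point $X_w$ that SGD should reach after seeing $w$. This determines the gradients $G_{w,z}\eqq X_w-X_{wz}$.

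A \emph{$\delta$-plan} consists of points $X_w$ and $X^\star$ in a Euclidean space, values $\Phi_t$, and amplitudes $1\le A_t\le A_{t+1}\le2A_t$, with the following property. For all words $w,w'$ of lengths $t,t'<T$ and every $z$ that occurs in neither,
\begin{align}
\Phi_{t'}-\Phi_t-\ip{G_{w,z}}{X_{w'}-X_w}&\ge\frac{\norm{G_{w,z}-G_{w',z}}^2+(A_t-A_{t'})^2}{2\theta}-\delta A_{t\vee t'}^2,\label{eq:P1}\\
\Phi_t\wedge\bigl(\ip{G_{w,z}}{X_w-X^\star}-\Phi_t\bigr)&\ge\frac{\norm{G_{w,z}}^2+2A_t^2}{2\theta}.\label{eq:P2}
\end{align}
Without the terms involving $A$, these are the conditions for the data to come from convex $\theta$-smooth losses with minimum $0$ at $X^\star$ (\cref{lem:interp} in \cref{app:aux}). The first step is to show that rounding makes up for the deficit $\delta A_{t\vee t'}^2$.

\begin{lemma}\label{lem:round}
Given a $\delta$-plan with $\delta\le2^{-18}\theta^34^{-b}$, there is a $\theta$-smooth instance with $\norm{x_1-x^\star}=\norm{X_\emptyset-X^\star}$ on which \eqref{eq:sgd} with $\eta=1$ satisfies $\E[F(x_T)-F(x^\star)]\ge A_{T-1}^2/2$.
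\end{lemma}

The idea is that shifting a vector by a small fraction $p$ of the grid spacing changes a fraction $p$ of its rounded coordinates by a full spacing. A squared distance of order $p^2\eps^2$ between two gradients thus becomes a squared distance of order $p\eps^2$ between the next iterates.

\begin{proof}[Proof of \cref{lem:round}]
Let $\mu\eqq\theta/2$ and $p\eqq\theta^2/512$. Take orthonormal vectors $\xi_0$ and $\xi_w$, one for each nonempty word, in $\R^{d'}$ with entries $\pm1/\sqrt{d'}$, where all entries of $\xi_0$ are positive. Normalized rows of a large Hadamard matrix will do. Set
\[
v_w\eqq A_{|w|-1}(\xi_0+p\eps\xi_w).
\]
Call an outcome of $Q_b(v_w)$ \emph{typical} if $|\ip{\xi}{Q_b(v_w)-v_w}|\le p\eps/4$ for each of the chosen vectors $\xi$. These inner products have variance at most $\eps^2\norm{v_w}^2/d'$. By Chebyshev's inequality, we can choose $d'$ so that each $Q_b(v_w)$ is typical with probability at least $1-\frac1{8T}$.

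We add coordinates $y=(y^z)_{z\in Z}$ with $y^z\in\R^{d'}$. Consider the process that starts from $(\emptyset,0)$ and, on a new letter $z$, moves from $(w,y)$ to $\bigl(wz,\ y-Q_b(\mu y-v_{wz}\otimes e_z)\bigr)$. This step writes a rounding of $v_{wz}$ into the block $y^z$, which was zero. By \eqref{eq:grid}, it multiplies every other entry by a factor in $[0,1-\mu/2]$. Call a state \emph{good} if it can be reached with all the written roundings typical. There are finitely many good states.

\emph{Separation.} We claim that good states with $w\ne w'$ satisfy
\begin{equation}\label{eq:sep}
\norm{y-y'}^2\ge p\eps^2A_{t\vee t'}^2/32.
\end{equation}
Assume $t\ge t'$, and let $z=w_t$ and $A=A_{t-1}\ge A_t/2$. Suppose first that $w'$ also ends with $z$. Then $\ip{\xi_w}{y^z-y'^z}\ge p\eps A/2$, so $\norm{y^z-y'^z}_1\ge\sqrt{d'}p\eps A/2$. Both blocks have entries in $\mathbb F_b$, and those of $y^z$ are at least $A/(4\sqrt{d'})$. By \eqref{eq:grid}, each nonzero entry of the difference has magnitude at least $\eps A/(4\sqrt{d'})$. Hence $\norm{y^z-y'^z}^2\ge p\eps^2A^2/8$. If $w'$ does not end with $z$, then $y'^z$ is zero or has been shrunk at least once. In that case $\ip{\xi_0}{y^z-y'^z}\ge\mu A/2-p\eps/2\ge\mu A/4$, which also gives \eqref{eq:sep}.

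\emph{The losses.} Fix $z$. For each good state with $z\notin w$ and $|w|=t<T$, prescribe at the point $(X_w,y)$
\[
\text{the value }\ \Phi_t+\tfrac\mu2\norm y^2\qquad\text{and the gradient }\ (G_{w,z},\ \mu y-v_{wz}\otimes e_z).
\]
Prescribe the value $0$ and the gradient $0$ at $(X^\star,0)$. We check the condition of \cref{lem:interp}, using $y^z=y'^z=0$ and $\frac\mu2-\frac{\mu^2}{2\theta}=\frac\theta8$. For $w=w'$, it holds with surplus $\frac\theta8\norm{y-y'}^2$. For $w\ne w'$, we have $\norm{v_{wz}-v_{w'z}}^2\le(A_t-A_{t'})^2+2p^2\eps^2A_{t\vee t'}^2$. By \eqref{eq:P1} and \eqref{eq:sep}, the surplus is then at least
\[
\Bigl(\frac{\theta p\eps^2}{256}-\frac{p^2\eps^2}\theta-\delta\Bigr)A_{t\vee t'}^2=(2^{-18}\theta^3\eps^2-\delta)A_{t\vee t'}^2\ge0.
\]
The two conditions involving $(X^\star,0)$ follow from \eqref{eq:P2} and $\norm{v_{wz}}^2\le2A_t^2$. We obtain convex $\theta$-smooth losses $f(X,y;z)\ge0$ that vanish at $(X^\star,0)$.

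Run SGD from $(X_\emptyset,0)$, rounding only the $y$-part of the gradient. With probability at least $3/4$, the samples $z_1,\dots,z_T$ are distinct and all the states are good. On this event $f(x_T;z_T)\ge\Phi_{T-1}\ge A_{T-1}^2$.

\emph{Rounding the other coordinates.} Replace $X$ by $k$ copies, with the losses $f(k^{-1/2}\sum_iX^i,y;z)$. Start each copy at $X_\emptyset/\sqrt k$, and take $X^\star/\sqrt k$ as its optimum. Convexity, smoothness and the initial distance are unchanged. When all coordinates are rounded, $X=k^{-1/2}\sum_iX^i$ takes the exact step plus an error with conditional second moment at most $\eps^2\norm{\nabla_Xf}^2/k$.

Couple this process with the previous one by using the same samples and the same uniform thresholds for rounding $y$. At any given input, rounding with a uniform threshold is almost surely continuous. By induction on $t$, the pair $(X,y)$ therefore converges in probability to the previous process as $k\to\infty$. Fatou's lemma gives the claim for large $k$.
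\end{proof}

\subsection{A plan with growing gradients}

It remains to construct a plan whose amplitude grows as fast as possible.

\begin{lemma}\label{lem:plan}
There are $c\in(0,\frac12)$ and $C_0$, depending only on $\theta$, such that the following holds. Let $B\ge1$, $R\ge e^{1/c}$ and $1/\delta\ge4$ be integers, and set $g\eqq1+c\log R$ and $\Gamma\eqq g^BR/\delta$. If $T\ge\Gamma^{C_0}(R/\delta)^B$, then there is a $C_0\delta$-plan with $A_{T-1}=g^B$ and $\norm{X_\emptyset-X^\star}^2\le C_0T$.
\end{lemma}

The proof is completed in \cref{sec:assembly}. We first fix the time scales and some terminology.

\paragraph{Epochs.}
Let $\ell$ be a large integer, and set $L\eqq\ell^3$, $N\eqq\log R$ and $m_j\eqq L(R/\delta)^{B-j}$. For real $t\in[0,T]$, we measure the remaining time by $\tau(t)\eqq T-1+L-t$. \emph{Epoch} $j\in\{0,\dots,B-1\}$ is the period in which $\tau$ falls from $m_j$ to $m_{j+1}$. Let $\one_j(t)$ be the indicator that it has begun. Its \emph{release} is the final part, in which $\tau\le\delta m_j=Rm_{j+1}$. Let $\tau_j$ be $\tau$ clipped to $[m_{j+1},Rm_{j+1}]$, and define
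\[
h_j(t)\eqq\log\frac{Rm_{j+1}}{\tau_j(t)}\in[0,N],\qquad A_t\eqq1+c\sum_{j=0}^{B-1}g^jh_j(t).
\]
Thus $A_t$ rises from $g^j$ to $g^{j+1}$ during the $j$th release and is constant between releases. Note that $2\le g\le2cN$.

We call a quantity \emph{negligible} if its magnitude is at most $\Gamma^{O(1)}/\ell$, with an exponent depending only on $\theta$. A sum of $O(B)$ such quantities is negligible. We will take $\ell$ to be a large constant power of $\Gamma$, rounded up, so that the total of all negligible errors is at most $\delta$. Until the end of the proof of \cref{lem:plan}, $C$ denotes absolute constants.

\paragraph{Components and slack.}
The plan is an orthogonal sum of \emph{components} of two kinds. In a \emph{path}, $X_w$ depends only on $|w|$. In the second kind,
\[
X_w=\sum_{s\le t}u_{t,s}\otimes e_{w_s},\qquad t=|w|,
\]
where the $e_z$ are orthonormal and the $u_{t,s}$ lie in a Hilbert space. Here every word is padded on the left with the dummy letters $w_s\eqq s$ for $s\le0$. The \emph{age} of the letter $w_s$ is $t-s$. There are finitely many words, so the points span a finite-dimensional space. We have
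\[
G_{w,z}=D_w-k_t\otimes e_z,\qquad D_w\eqq\sum_{s\le t}(u_{t,s}-u_{t+1,s})\otimes e_{w_s},\qquad k_t\eqq u_{t+1,t+1}.
\]
We call $D_w$ the \emph{drift} and $k_t$ the \emph{kick}. For a path, $D_w=G_{w,z}$ and $k_t=0$.

Since $z$ occurs in neither word, the inner product in \eqref{eq:P1} equals $\ip{D_w}{X_{w'}-X_w}$, which we call the \emph{cost}. A component has \emph{slack} $S$ with \emph{potential} $\phi$ if, for all words $w,w'$ of lengths $t,t'<T$,
\[
\phi(t')-\phi(t)-\ip{D_w}{X_{w'}-X_w}\ge S(t,t')
\]
up to a negligible error. Costs, potentials and slacks add under orthogonal sums.

\subsection{Ramps and counters}

We use two components of the second kind. For both, the cost can be bounded in terms of the lengths of the two words alone.

A \emph{ramp} of height $P(t)\ge0$ and length $l(t)\ge\ell$ is given by
\[
u_{t,s}\eqq P(t)\Bigl(1-\frac{t-s}{l(t)}\Bigr)_+.
\]
It records each letter and then erases it at constant speed. We require $P$ and $l/\ell$ to be bounded by $\Gamma^{O(1)}$ and to have Lipschitz constants $\Gamma^{O(1)}/L$.

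\begin{lemma}\label{lem:ramp}
For a ramp, $\norm{D_w}^2$ is negligible. Write $P,l$ and $P',l'$ for the values at $t$ and $t'$. Up to a negligible error, the cost is at most
\[
\tfrac12P(P'-P)+\tfrac12PP'\cdot\begin{cases}1-l/l',&l'\ge l,\\ l'/l-1,&l'\le l.\end{cases}
\]
\end{lemma}

\begin{proof}
The drift equals $\frac Pl\sum_{0\le a<l}e_{w_{t-a}}$, apart from coefficients whose absolute values sum to $\Gamma^{O(1)}(1/\ell+\ell/L)$. This proves the first claim. Every coefficient of $X_{w'}$ is at most $\Gamma^{O(1)}$, so we may ignore the remainder in inner products. The coefficients of $X_{w'}$ are nonnegative and decrease with age. Hence, up to a negligible error,
\[
\ip{D_w}{X_{w'}}\le\frac{PP'}l\int_0^l\Bigl(1-\frac a{l'}\Bigr)_+da,
\]
with equality for $w'=w$. The right-hand side is $PP'(1-\frac l{2l'})$ if $l'\ge l$, and $PP'\frac{l'}{2l}$ otherwise. Subtracting $P^2/2$ gives the claim.
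\end{proof}

A \emph{counter} is specified by a right-continuous rate $\lambda(t)>0$ and a mass $M(t)$. Dots denote right derivatives. We require that $M$ and $q\eqq\dot M+2\lambda M$ be continuous, be piecewise smooth, and vanish at $0$, and that $\nu\eqq\dot q+2\lambda q\ge0$. With $E(r,t)\eqq\exp(-|\int_r^t\lambda|)$, solving these two equations gives
\begin{equation}\label{eq:qM}
q(t)=\int_0^t\nu(r)E(r,t)^2\,dr,\qquad M(t)=\int_0^t(t-r)\nu(r)E(r,t)^2\,dr.
\end{equation}
We also require that $\lambda,\nu\le\Gamma^{O(1)}/L$, that $\sup\lambda\cdot\sup M\le\Gamma^{O(1)}$, and that $\lambda$ vary by a factor of $1+O(1/L)$ on $[t,t+1)$ for each integer $t$.

For every $r$, a counter holds the letters that arrived after time $r$, with a weight that decays at rate $\lambda$. It therefore keeps words of different lengths apart, and shrinking it produces slack. We place all the counters in one component, as follows. Let
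\[
\alpha_{t,s}\eqq\Bigl(r\mapsto\sqrt{\nu_i(r)}\,E_i(r,t)\,\one\{0\le r\le s\}\Bigr)_i\in\bigoplus_iL^2(\R),
\]
where $i$ ranges over the counters. With $\chi_1(x)\eqq(1-x)_++(2-x)_+$ and $\chi_2(x)\eqq x\wedge1$, set
\[
u_{t,s}\eqq\Bigl(10A_t\,\chi_1\bigl(\tfrac{t-s}\ell\bigr),\ \chi_2\bigl(\tfrac{t-s}\ell\bigr)\,\alpha_{t,s}\Bigr).
\]
A letter enters through the first coordinate and moves into the counters gradually. As a result, the kick $(30A_{t+1},0)$ does not depend on the counters.

\begin{lemma}\label{lem:counter}
Suppose that there are $O(B)$ counters and that $\sum_iq_i(t)\le100A_t^2$. Then $\norm{D_w}^2$ is negligible. Up to a negligible error, the cost is at most $225(A_{t'}^2-A_t^2)+\sum_iK_i(t,t')$, where
\begin{equation}\label{eq:K}
K_i(t,t')\eqq\tfrac12\dot M_i(t)+E_i(t,t')\bigl[\lambda_i(t)M_i(t\wedge t')-\tfrac12q_i(t\wedge t')\bigr].
\end{equation}
\end{lemma}

We refer to $K_i$ as the cost of the $i$th counter.

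\begin{proof}
For $a\le2\ell$, the norm $\norm{\alpha_{t,t}-\alpha_{t,t-a}}\le\Gamma^{O(1)}\sqrt{\ell/L}$ is negligible. Apart from coefficients whose norms have a negligible sum, the drift is therefore $D^1+D^2+D^3$, where
\begin{gather*}
D^1=\frac1\ell\sum_{0\le a<2\ell}(10A_t,0)\otimes e_{w_{t-a}},\qquad
D^2=\frac1\ell\sum_{0\le a<\ell}(10A_t,-\alpha_{t,t})\otimes e_{w_{t-a}},\\
D^3=\sum_{s\le t}\chi_2\bigl(\tfrac{t+1-s}\ell\bigr)(0,\alpha_{t,s}-\alpha_{t+1,s})\otimes e_{w_s}.
\end{gather*}
We bound the inner product of each with $X_{w'}$. Up to negligible errors, each bound is an equality for $w'=w$.

As in \cref{lem:ramp}, $\ip{D^1}{X_{w'}}\le100A_tA_{t'}\int_0^2\chi_1=250A_tA_{t'}$.

For $D^2$, let $\rho\eqq\ip{\alpha_{t,t}}{\alpha_{t',t'}}=\sum_iE_i(t,t')q_i(t\wedge t')$. By Cauchy--Schwarz, $0\le\rho\le100A_tA_{t'}$. Each of the $\ell$ letters of $D^2$ contributes at most $0$ if it is absent from $w'$ or has age at least $2\ell$ there. If it has age $a<2\ell$ in $w'$, it contributes
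\[
\tfrac1\ell\bigl[100A_tA_{t'}\chi_1(a/\ell)-\rho\chi_2(a/\ell)\bigr],
\]
with a negligible error inside the bracket. The bracket is nonincreasing in $a$ and nonnegative for $a\le\ell$. The sum is thus largest when the ages are $0,\dots,\ell-1$, which gives $\ip{D^2}{X_{w'}}\le200A_tA_{t'}-\rho/2$.

For $D^3$, consider one counter and drop its index. Then $\alpha_{t,s}-\alpha_{t+1,s}=\tilde\lambda\alpha_{t,s}$, where $\tilde\lambda\eqq1-E(t,t+1)$. For $r\le t\wedge t'$, at most $t\wedge t'-r+1$ letters have position at least $r$ in both words. For larger $r$ there are none. By \eqref{eq:qM}, the counter contributes at most $\tilde\lambda E(t,t')(M+q)(t\wedge t')$. For $w'=w$, it contributes at least $\tilde\lambda(M-\ell q)(t)$. By our requirements, replacing $\tilde\lambda$ by $\lambda(t)$ and dropping the terms with $q$ causes negligible errors.

Subtracting the values at $w'=w$, we find that the cost is at most
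\[
450A_t(A_{t'}-A_t)+\sum_i\Bigl(\tfrac12q_i(t)-\lambda_i(t)M_i(t)+E_i(t,t')\bigl[\lambda_i(t)M_i(t\wedge t')-\tfrac12q_i(t\wedge t')\bigr]\Bigr),
\]
which implies the stated bound. Finally, $\norm{D^1}^2$ and $\norm{D^2}^2$ are $O(A_t^2/\ell)$, and $\norm{D^3}^2\le\sum_i\tilde\lambda_i^2(M_i+q_i)(t)$. All three are negligible.
\end{proof}

\subsection{The slack of a single epoch}\label{sec:epoch}

In each epoch we fill three counters so slowly that the deficit is only $O(\delta)$. During the release they return a constant amount of slack at each of about $N$ time scales. The next lemma states this at unit amplitude, with the convention $h_{-1}\equiv N$.

\begin{lemma}\label{lem:epoch}
Fix an epoch $j$ and $0<\omega\le\frac16$, and write $H\eqq|h_j(t)-h_j(t')|$. There are three counters, a ramp and a path, with a total potential $\phi_j$, whose total slack is
\[
-C\delta\one_j(t\vee t')+\begin{cases}-\frac\omega2H^2,&t\le t',\\[2pt] \frac13(1-e^{-H})^2+\omega\bigl(\frac{H^3}{12}-\frac{H^2}4\bigr),&t'<t.\end{cases}
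\]
The counters satisfy $\sum q\le62\cdot\one_j$, the ramp has height $P_j\eqq h_{j-1}/(\sqrt3N)$, and the squared drift of the path is negligible. Moreover, $\phi_j\ge-C\one_j-\omega h_j$ and $\phi_j(0)=P_j(0)^2/4$.
\end{lemma}

\begin{proof}
Let $m\eqq m_{j+1}$ and $x\eqq e^{-H}$. Let $t_0<t_1$ be the integers at which the release starts and ends. For $n\in\{Rm,2m\}$, set $\Delta_n\eqq|\tau(t)\wedge n-\tau(t')\wedge n|/n$, and let $\Delta\eqq\Delta_{Rm}+\Delta_{2m}$. The definitions give
\begin{align}
\Delta&\ge\Delta_{Rm}\ge1-x&&\text{if }t\wedge t'<t_0,\label{eq:D0}\\
2\Delta&\ge2\Delta_{2m}\ge1-x+(t\vee t'-t_1)/m&&\text{if }t\wedge t'\le t_1\le t\vee t'.\label{eq:D1}
\end{align}

\emph{Step 1: filling a counter.} Let $\pi(t)$ rise from $0$ to $1$ during the first $\Theta\eqq m_j/2=Rm/(2\delta)$ time units of the epoch, with $\dot\pi$ continuous, $\ddot\pi=4/\Theta^2$ on the first half of this period, and $\ddot\pi=-4/\Theta^2$ on the second half. The period ends before $t_0$. Each counter starts with a constant rate $\lambda\ge1/(Rm)$ and the mass $M=\pi/(2\lambda)$. Then $0\le\dot M\le2\delta$ and $q=\dot M+\pi\le2$. Moreover, $2\lambda\nu=\ddot\pi+4\lambda\dot\pi+4\lambda^2\pi\ge0$, because $\pi\ge\frac12$ wherever $\ddot\pi<0$ and $\delta\le\frac14$. A full counter has $M=1/(2\lambda)$ and $q=1$.

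\emph{Step 2: two counters for the ends of the release.} For $n\in\{Rm,2m\}$, fill a counter with $\lambda\equiv1/n$. Once $s\eqq(1-\tau/n)_+$ becomes positive, let $M=\frac n2(1+2s)e^{-2s}$. From then on, $\dot M=-2se^{-2s}$, $q=e^{-2s}$ and $\nu=0$. As $\lambda$ is constant, \eqref{eq:K} reads $K=\frac12\dot M(t)-\frac12E(t,t')\dot M(t\wedge t')$.

Use the potential $-\dot M/4$, and let $s\le s'\le1$ be the values of $s$ at the two times. The slack is
\begin{align*}
-\tfrac14\dot M(t)-\tfrac14\dot M(t')+\tfrac12E(t,t')\dot M(t\wedge t')
&\ge\tfrac12\bigl[s(e^{-s}-e^{-s'})^2+(s'-s)e^{-2s'}\bigr]-\delta\\
&\ge\Delta_n/(2e^2)-\delta.
\end{align*}
We multiply both masses and potentials by $15$. The two counters then have total slack $\Delta-30\delta$.

\emph{Step 3: a counter that passes through all scales.} The third counter has $M=\pi\tau_j/3$ and
\[
\lambda=\frac3{2Rm}\quad(t<t_0),\qquad\lambda=\frac2\tau\quad(t_0\le t<t_1),\qquad\lambda=\frac3{2m}\quad(t\ge t_1).
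\]
Once it is full, $q=1$ and $\nu=2\lambda$. Also, $E(t,t')\le x^2$ for all $t,t'$. We pair it with the ramp of height $P_j$ and length $\ell e^{2h_j}$, and use the potential $P_j^2/4$. This potential absorbs the first term of \cref{lem:ramp}. Denote the second term by $K^{\rm r}$. Note that $P_j^2\le\frac13$, with equality once the epoch has begun.

Suppose that $t\le t'$. Then $K=\frac12\dot M(t)(1-E(t,t'))$ and $K^{\rm r}\le\frac16(1-x^2)$. If $t\ge t_1$, both vanish. If $t_0\le t<t_1$, then $\dot M(t)=-\frac13$, so $K+K^{\rm r}\le0$. If $t<t_0$, then $K+K^{\rm r}\le\delta+\Delta/3$ by \eqref{eq:D0}.

Suppose that $t'<t$. If $t<t_0$, then $x=1$ and $K+K^{\rm r}\le\delta$. Now let $t\ge t_0$. The bracket in \eqref{eq:K} is at most $\lambda(t)\tau_j(t')/3-\frac12$, which is nonnegative. For $t'\ge t_0$ this bound is an equality. For $t'<t_0$ it holds because the bracket equals $(\lambda(t)-\lambda(t'))M(t')-\frac12\dot M(t')$, with $\lambda(t)\ge\lambda(t')$. Since $\tau_j(t')=\tau_j(t)/x$, we get
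\[
K\le-\tfrac16+\tfrac23x-\tfrac12x^2\quad(t<t_1),\qquad K\le\tfrac12x(1-x)\quad(t\ge t_1).
\]
We also have $K^{\rm r}\le-\frac16(1-x^2)+\Delta/3$, where the last term covers the case $t'<t_0$ by \eqref{eq:D0}. Adding these bounds and using \eqref{eq:D1},
\[
K+K^{\rm r}\le-\tfrac13(1-x)^2+\tfrac16(1-x)\one\{t\ge t_1\}+\tfrac13\Delta\le-\tfrac13(1-x)^2+\tfrac23\Delta.
\]
Together with Step 2, the slack so far is $\frac23\Delta-C\delta$ for $t\le t'$, and $\frac13(1-x)^2-C\delta$ for $t'<t$.

\emph{Step 4: a path for distant scales.} The function $\Psi(u)\eqq(1+\frac{|u|}2-\frac{u^2}4)e^{-|u|/2}$ is positive definite, since its Fourier transform is a positive multiple of $\xi^2/(1+4\xi^2)^3$. Hence there are unit vectors $\psi(h)$ with $\ip{\psi(h)}{\psi(h')}=\Psi(h-h')$. The map $\psi$ is Lipschitz, because $\Psi(u)=1-O(u^2)$. Consider the path with velocity
\[
v(t)\eqq\tau_j(t)^{-1/2}\,\psi(h_j(t))\,\one\{t\ge t_0\}
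\]
and potential $-\int_0^t\norm v^2\ge-h_j(t)-\one_j(t)$. Its length is $O(\sqrt{Rm})$, and its drift is $-v(t)+O(m^{-3/2})$. Its slack is therefore $\int_t^{t'}\ip{v(t)-v(s)}{v(s)}\,ds$.

For $t'<t$, only times $s$ in the release contribute. Substituting $u=h_j(t)-h_j(s)$, the slack is
\[
\int_0^H\bigl(1-e^{u/2}\Psi(u)\bigr)du=\frac{H^3}{12}-\frac{H^2}4.
\]
For $t_0\le t\le t'$, the slack is $-\int_t^{t'}(1-e^{-u/2}\Psi(u))\,ds/\tau_j(s)$, with $u=h_j(s)-h_j(t)$. Here $1-e^{-u/2}\Psi(u)\le u\wedge2$, as its derivative is $(\frac12+u-\frac{u^2}4)e^{-u}\le1$. Splitting the integral at $t_1$ and using \eqref{eq:D1}, the slack is at least $-H^2/2-4\Delta$. For $t<t_0$ and $t\le t'$, the slack is $-H-(t'-t_1)_+/m$. The same bound then follows from $H\le1-x+H^2/2$, \eqref{eq:D0} and \eqref{eq:D1}.

Scaling this path by $\sqrt\omega$ and adding it gives the stated slack, since $4\omega\le\frac23$. The terms of order $\delta$ arise only after the epoch has begun. The remaining claims, and the regularity requirements on the ramp and the counters, can be read off the definitions, using $m\ge L$.
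\end{proof}

\subsection{From the epochs to the risk of the last iterate}\label{sec:assembly}

We now spend the slack on one more ramp, of height $A_t$. Its length grows with its height, which lets the loss values keep up with the squared gradients, as \eqref{eq:P2} requires.

\begin{proof}[Proof of \cref{lem:plan}]
We choose $\kappa\ge1$ and then $c$ below, and set $\omega\eqq\kappa c^2/4$. For $C_0$ large, the assumption on $T$ ensures that $T\ge2g^2m_0$. The plan has three parts, and $\Phi$ is the sum of their potentials.

\emph{The epochs.} Take the components of \cref{lem:epoch} for every $j$, scaled by $g^j$, so that masses, potentials and slacks are multiplied by $g^{2j}$. Since $\sum_jg^{2j}\one_j(t)\le\frac43A_t^2$, \cref{lem:counter} applies. We add the potential $225A_t^2$ to absorb its first term.

\emph{The main ramp.} Take the ramp of height $A_t$ and length $\ell A_t^\kappa$, with potential $\frac{1+\kappa}4A_t^2$. Let $x=A_{t'}/A_t$. By \cref{lem:ramp}, its slack is $A_t^2$ times
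\[
\tfrac{1+\kappa}4(x^2-1)+\tfrac12-x+\tfrac12x^{1-\kappa}\quad(x\ge1),\qquad\tfrac{1+\kappa}4(x^2-1)+\tfrac12-\tfrac12x^{1+\kappa}\quad(x\le1).
\]
Both functions vanish at $x=1$ together with their first derivatives. Their second derivatives are at least $\kappa/2$ and $-\kappa^2/2$, respectively. The slack is thus at least $\frac\kappa4(A_t-A_{t'})^2$ for $t\le t'$, and at least $-\frac{\kappa^2}4(A_t-A_{t'})^2$ for $t'<t$.

\emph{Two paths toward the optimum.} Take a scalar path with drift $1/\sqrt T$ and potential $-t/T$, whose slack is $0$. Take another with drift $(A_t^2-1)/\sqrt T$ and potential $0$. Since $g^2\le R$,
\[
\sum_{t<T}(A_t^2-1)\le\sum_j\delta m_jg^{2j+2}\le2\delta g^2m_0\le\delta T,
\]
so the second path has slack $-\delta A_t^2$. Let $X^\star$ be $X_\emptyset$ with these two coordinates decreased by $C_1\sqrt T$, where $C_1$ is chosen below. Then $\norm{X_\emptyset-X^\star}^2=2C_1^2T$ and $\ip{G_{w,z}}{X_\emptyset-X^\star}=C_1A_t^2$.

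\emph{Verification of \eqref{eq:P1}.} The kick consists of $A_{t+1}$, $30A_{t+1}$ and the heights $g^jP_j(t+1)$. Here $P_0$ is constant, and for $j\ge1$, $g^jP_j$ equals $cg^{j-1}h_{j-1}$ times the constant $g/(\sqrt3cN)\le2$. All squared drifts are negligible. Hence, up to negligible errors,
\begin{equation}\label{eq:kicks}
\norm{G_{w,z}}^2\le CA_t^2,\qquad\norm{G_{w,z}-G_{w',z}}^2\le C(A_t-A_{t'})^2.
\end{equation}
Let $\kappa$ be a large absolute multiple of $1/\theta$. It then suffices to show that the total slack is at least $\frac\kappa8(A_t-A_{t'})^2-C\delta A_{t\vee t'}^2$.

Let $H_j\eqq|h_j(t)-h_j(t')|$ and $\Sigma\eqq\sum_jg^{2j}H_j^2$. We have $|A_t-A_{t'}|=c\sum_jg^jH_j$. The indices with $H_j>0$ are consecutive, and all but the first and the last have $H_j=N$. If $i$ is the last, then $\sum_jg^jH_j\le g^iH_i+2g^{i-1}H_{i-1}$, because $g\ge2$. Therefore
\[
c^2\Sigma\le(A_t-A_{t'})^2\le5c^2\Sigma.
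\]
For $t\le t'$, the claim follows from $\frac\omega2\Sigma\le\frac\kappa8(A_t-A_{t'})^2$. For $t'<t$, the epochs must supply $(\frac{\kappa^2}4+\frac\kappa8)(A_t-A_{t'})^2\le10\kappa\omega\Sigma$. It is enough that
\[
\tfrac13(1-e^{-H})^2+\tfrac\omega{12}H^3\ge11\kappa\omega H^2\qquad\text{for all }H\ge0.
\]
For $H\ge132\kappa$, the second term suffices. For smaller $H$, the first term suffices once $\omega$ is small in terms of $\kappa$. We choose $c$ so that this holds and $\omega\le c\wedge\frac16$.

\emph{Verification of \eqref{eq:P2}.} Since $\omega\le c$, we have $\omega\sum_jg^{2j}h_j(t)\le A_t^2$. Thus $\Phi_t\ge(\frac\kappa4-C)A_t^2$, which gives the first half of \eqref{eq:P2} by \eqref{eq:kicks} and the choice of $\kappa$. Next, \eqref{eq:P1} with $w'=\emptyset$ gives
\[
\ip{G_{w,z}}{X_w-X^\star}-\Phi_t\ge C_1A_t^2-\Phi_0-C\delta A_t^2.
\]
As $\Phi_0\le C\kappa$, the second half holds when $C_1$ is a large multiple of $\kappa$.
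\end{proof}

It remains to balance the gain of an epoch against its length.

\begin{proof}[Proof of \cref{thm:main}(i)]
Implicit constants depend only on $\theta$. Let $1/\delta\eqq\lceil2^{18}C_0\theta^{-3}4^b\rceil$ and $R\eqq\lceil e^{b/\log b}\rceil$. For large $b$, we have $R\ge e^{1/c}$ and
\[
\log g=\log\frac b{\log b}+O(1),\qquad\Lambda\eqq\log\frac R\delta+C_0\log g=2b\log2+O\Bigl(\frac b{\log b}\Bigr).
\]
Set $B\eqq\lfloor(\log T)/\Lambda-C_0\rfloor$. If $B\ge1$, then $T\ge\Gamma^{C_0}(R/\delta)^B$, and \cref{lem:round,lem:plan} give an instance with risk $\Omega(g^{2B}\norm{x_1-x^\star}^2/T)$. If $B\le0$, the single loss $\theta x^2/(4T)$ with $x_1=1$ gives the same bound, by $\E x_T\ge\frac12$ and Jensen's inequality. Finally,
\[
g^{2B}\ge g^{-2C_0-2}\,T^{2\log g/\Lambda}\ge b^{-O(1)}\,T^{\gamma_b-O(1/b)}.
\]
Since $b\gamma_b\to\infty$, increasing $b_0$ ensures $\gamma_b\ge2C/b$. For $b<b_0$, \cref{lem:round} applies to the plan constructed for $b_0$.
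\end{proof}

\section{A matching upper bound}\label{sec:upper}

In this section we prove \cref{thm:main}(ii), using only \eqref{eq:unbiased}. By rescaling the losses and the rounding map, we may assume that $\eta=1$ and $\beta<2$. Constants may depend on $\beta$, and we take $b_0$ large enough for \cref{lem:average} to apply. Write
\[
F_t\eqq\E[F(x_t)-F(x^\star)],\qquad\sigma_t^2\eqq\E\norm{\nabla f(x_t;z_t)}^2\le2\beta F_t.
\]
For $0\le j\le n_0\eqq\lfloor\log_2T\rfloor$, let $W_j\eqq\{T-2^j+1,\dots,T\}$. Let $V_j$ and $S_j$ be the averages of $F_t$ and $\sigma_t^2$ over $W_j$. The following lemma controls the growth at scale $j$ by the averages at any coarser scale $n$.

\begin{lemma}\label{lem:scales}
For $j<n_0$, we have $V_j\le V_{j+1}+S_{j+1}$. For some constant $C_2\ge1$ and all $j+2\le n\le n_0$,
\[
\sqrt{S_j}\le\sqrt{S_{j+1}}+C_2\sqrt{(1+\eps^22^{n-j})S_n+2^{j-n}V_n}.
\]
\end{lemma}

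\begin{proof}
Expand $\norm{x_{s+1}-x_r}^2$, and use convexity and \eqref{eq:unbiased}. Summing over $s$ gives
\begin{equation}\label{eq:regret}
0\le\E\norm{x_{r+h}-x_r}^2\le2\sum_{s=r}^{r+h-1}(F_r-F_s+\sigma_s^2).
\end{equation}
Let $U_k$ be the average of the last $k$ values of $F_t$. Taking $r=T-k$ and $h=k+1$ in \eqref{eq:regret} gives $U_k\le U_{k+1}+\frac1{k(k+1)}\sum_{s=T-k}^T\sigma_s^2$. Summing over $2^j\le k<2^{j+1}$ proves the first claim.

For the second claim, let $h=2^j$ and $r\in W_n\setminus W_{n-1}$. Following \citet{sk}, set $\tilde x_{r+h}\eqq x_r$ and update $\tilde x_s$ with the sample $z_s$, here with independent rounding. Then $(\tilde x_s,z_s)$ has the law of $(x_{s-h},z_{s-h})$. Let $d_s$ be the difference between the unrounded gradients at $x_s$ and $\tilde x_s$. The triangle inequality in $L^2$ gives $\E\norm{d_s}^2\ge(\sigma_s-\sigma_{s-h})^2$. By \cref{lem:interp}, $\ip{d_s}{x_s-\tilde x_s}\ge\norm{d_s}^2/\beta$, and so
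\[
\E\norm{x_{s+1}-\tilde x_{s+1}}^2\le\E\norm{x_s-\tilde x_s}^2-\tfrac{2-\beta}\beta\E\norm{d_s}^2+\eps^2(\sigma_s^2+\sigma_{s-h}^2).
\]
Since $r+h\le T-h$, summing over $s$ yields
\begin{equation}\label{eq:compare}
\sum_{s\in W_j}(\sigma_s-\sigma_{s-h})^2\le\tfrac\beta{2-\beta}\bigl(\E\norm{x_{r+h}-x_r}^2+\eps^22^{n+1}S_n\bigr).
\end{equation}

Now choose $r$ at random, as $\min W_n$ plus the sum of two independent uniform elements of $\{0,\dots,2^{n-2}-1\}$. Its probabilities satisfy $p_r\le2^{2-n}$ and $|p_r-p_{r-1}|\le4^{2-n}$. For $0\le i<h$, it follows that
\[
\sum_rp_r\sigma_{r+i}^2\le4S_n,\qquad\sum_rp_r(F_r-F_{r+i})=\sum_{r\in W_n}(p_r-p_{r-i})F_r\le16\cdot2^{j-n}V_n.
\]
Averaging \eqref{eq:regret} and \eqref{eq:compare} over $r$, we obtain
\[
\frac1h\sum_{s\in W_j}(\sigma_s-\sigma_{s-h})^2\le C_2^2\bigl((1+\eps^22^{n-j})S_n+2^{j-n}V_n\bigr).
\]
We may assume that $S_j\ge S_{j+1}$. Then the average of $\sigma_{s-h}^2$ over $s\in W_j$ is $2S_{j+1}-S_j\le S_{j+1}$, and Minkowski's inequality gives the claim.
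\end{proof}

\begin{proof}[Proof of \cref{thm:main}(ii)]
By \cref{lem:average}, $S_{n_0}$ and $V_{n_0}$ are $O(\norm{x_1-x^\star}^2/T)$. The inequalities of \cref{lem:scales} are homogeneous, so we normalize both to be at most $1$. Let $J\eqq2b$, so that $\eps^22^J=1$, and set
\[
K\eqq2+2C_2J,\qquad\lambda\eqq\frac1J\log\frac{8C_2J}{\log J}.
\]
For large $b$, we have $2^{-J}\le\lambda\le\frac12$ and $2C_2e^{-\lambda J}=\frac{\log J}{4J}\le\frac\lambda2$. We show by downward induction on $j$ that
\[
S_j\le K^2e^{2\lambda(n_0-j)},\qquad V_j\le K^2e^{2\lambda(n_0-j)}/\lambda.
\]
The bound on $V_j$ follows from $V_j\le1+\sum_{i>j}S_i$. For $j\ge n_0-J$, we use $S_{n_0-1}\le2$ and apply \cref{lem:scales} repeatedly with $n=n_0$, which gives $\sqrt{S_j}\le K$. For smaller $j$, we apply it with $n=j+J$ and get
\[
\sqrt{S_j}\le Ke^{\lambda(n_0-j)}\bigl(e^{-\lambda}+2C_2e^{-\lambda J}\bigr)\le Ke^{\lambda(n_0-j)}.
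\]
Hence $F_T=V_0\le(K^2/\lambda)\,T^{2\lambda/\log2}$. Here $K^2/\lambda=O(b^3)$ and $2\lambda/\log2=\gamma_b+O(1/b)$.
\end{proof}

\section{Exponentially smaller exponents for quadratic losses}

The slowdown of \cref{thm:main} relies on nonlinear gradients. For quadratic losses, the rounding errors contribute to the risk separately, and their effect is much smaller.

\begin{theorem}\label{thm:quad}
Let $0<\eta<2/\beta$, and suppose that $f(x;z)-f(x^\star;z)=\frac12(x-x^\star)^\top H_z(x-x^\star)$ for symmetric matrices $0\preceq H_z\preceq\beta I$. There are $C$ and $b_0$, depending only on $\beta\eta$, such that for all $b\ge b_0$ and $T\ge1$,
\[
\E[F(x_T)-F(x^\star)]\le\frac{C\norm{x_1-x^\star}^2}{\eta T}\,T^{C4^{-b}}.
\]
In particular, the rate is $O(1/T)$ whenever $4^b\ge\log T$.
\end{theorem}

\begin{proof}
We keep the notation of \cref{sec:upper}. Let $\rho_k(v)$ be the expected excess risk of the $k$th iterate of exact SGD started at $x^\star+v$. By \cref{lem:average,lem:sk}, $\sum_k\rho_k(v)\le C\norm v^2$ and $\rho_k(v)\le C\norm v^2/k$.

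Let $\zeta_s$ be the rounding error at step $s$, so that $\E\norm{\zeta_s}^2\le2\beta\eps^2F_s$. Given all the samples, these errors are martingale differences. Each $\zeta_s$ is also independent of the later samples. Since the updates are linear,
\[
F_t=\rho_t(x_1-x^\star)+\sum_{s<t}\E\rho_{t-s}(\zeta_s).
\]
Average this identity over $t\in W_j$, where $j<n_0$. For $s\in W_{j+1}$, use the bound on $\sum_k\rho_k$. For $s\in W_i\setminus W_{i-1}$ with $i\ge j+2$, use $t-s\ge2^{i-2}$. For $s\notin W_{n_0}$, use $t-s\ge T/4$ and \cref{lem:average}. This gives
\[
V_j\le C\norm{x_1-x^\star}^2/T+C\eps^2\sum_{i>j}V_i,
\]
which also holds for $j=n_0$ by \cref{lem:average}. By induction, $V_0\le C(1+C\eps^2)^{n_0}\norm{x_1-x^\star}^2/T$.
\end{proof}

\appendix
\crefalias{section}{appendix}
\section{Auxiliary lemmas}\label{app:aux}

We collect the known facts used above.

\begin{lemma}[{\citealp[Theorem~4]{thg}}]\label{lem:interp}
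Let $\theta>0$, and let $(x_i,g_i,f_i)\in\R^d\times\R^d\times\R$ be finitely many triples. There is a convex $\theta$-smooth function $f$ on $\R^d$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if
\[
f_j-f_i-\ip{g_i}{x_j-x_i}\ge\frac1{2\theta}\norm{g_i-g_j}^2\qquad\text{for all }i,j.
\]
\end{lemma}

The next lemma is the usual average-iterate bound, with the variance of the rounding included.

\begin{lemma}\label{lem:average}
Let $\eta=1$ and $\beta<2$, and suppose that \eqref{eq:unbiased} holds with $\eps^2\le\frac1\beta-\frac12$. Then every instance satisfies $\sum_{t\ge1}\E[F(x_t)-F(x^\star)]\le\norm{x_1-x^\star}^2/(2-\beta)$.
\end{lemma}

\begin{proof}
Apply \cref{lem:interp} to $x_t$ and $x^\star$ in both orders. In the notation of \cref{sec:upper}, this gives $\sigma_t^2\le2\beta F_t$ and
\[
\E\norm{x_{t+1}-x^\star}^2-\E\norm{x_t-x^\star}^2\le-2F_t+\bigl(1+\eps^2-\tfrac1\beta\bigr)\sigma_t^2\le-(2-\beta)F_t.
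\]
Summing over $t$ proves the claim.
\end{proof}

\begin{lemma}[{\citealp[Theorem~2]{sk}}]\label{lem:sk}
For the losses of \cref{thm:quad} and $0<\eta<2/\beta$, SGD with exact gradients satisfies, for all $t\ge1$,
\[
\E[F(x_t)-F(x^\star)]\le\frac{(10-\beta\eta)\norm{x_1-x^\star}^2}{2\eta(2-\beta\eta)^3t}.
\]
\end{lemma}

\end{document}
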